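# Error Feedback at Rest: From the Arithmetic Mean of Smoothness Constants to Its Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback makes distributed gradient methods converge under contractive compression. Richtárik, Gasanov and Burlachenko (2024) proved that EF21 needs a number of communication rounds at most linear in $L_{\rm AM}$, the arithmetic mean of the clients' smoothness constants. This mean can be far larger than the smoothness constant $L$ of the objective. We first show that no constant stepsize avoids the linear dependence. With a periodic stepsize, however, the same method under the same assumptions depends only on $L\log(1+L_{\rm AM}/L)$. We then prove a matching lower bound for all linear-span methods, even those with unlimited local computation. Finally, we go below this bound with a method that reduces gradients modulo a lattice. Its complexity depends on $L\log n$, where $n$ is the number of clients, and it needs no smoothness of the local functions.

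## 1 Introduction

Large models are commonly trained on data spread over many machines, and communication often costs more than computation. The usual formulation is

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where the differentiable function $f_i$ is known only to client $i\in[n]$. In each round, a server broadcasts to the clients and each client replies with one compressed vector. The compressor fixes the price of a round, so we count the rounds needed to find $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

### 1.1 Communication compression

**Definition 1 (Contractive compressors).** For $\alpha\in(0,1)$, a possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb C(\alpha)$ if

$$\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2\qquad\forall z\in\mathbb R^d.\tag{2}$$

As usual, (2) holds in each round conditionally on the past. Different clients' compressors need not be independent. We write

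$$\rho:=\sqrt{1-\alpha},\qquad \xi:=\frac{\rho}{1-\rho},\qquad \lambda:=\ln\frac1{1-\alpha}\ge\alpha .$$

For small $\alpha$, both $\xi$ and $1/\lambda$ have order $1/\alpha$. The standard method for this class is EF21 (Richtárik et al., 2021), which we state with a variable stepsize.

> **Algorithm 1 (EF21).** Input: $x^0$, estimates $g_1^0,\dots,g_n^0$, stepsizes $\gamma_t\ge0$. For $t=0,1,\dots$:
> 1. The server broadcasts $x^{t+1}=x^t-\gamma_tg^t$, where $g^t=\frac1n\sum_ig_i^t$.
> 2. Client $i$ sends $u_i^t=\mathcal C_i^t(\nabla f_i(x^{t+1})-g_i^t)$.
> 3. Both sides set $g_i^{t+1}=g_i^t+u_i^t$.

In the notation of Section 1.2, Richtárik et al. (2024, Theorem 3) show that a constant stepsize $\gamma\le(L+L_{\rm AM}\xi)^{-1}$ gives, for a uniformly random iterate $\hat x$,

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma T}+\frac{G^0}{(1-\rho)T},\qquad G^0:=\frac1n\sum_i\frac{L_{\rm AM}}{L_i}\|g_i^0-\nabla f_i(x^0)\|^2.\tag{3}$$

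Szlendak et al. (2022) give an incomparable bound with the constant $L_+$ in place of $L_{\rm AM}$. Berg Thomsen et al. (2026) obtain tight constant-stepsize rates for strongly convex clients.

When only a common bound $L_{\max}$ on the smoothness constants is given, Huang et al. (2022) prove that zero-respecting methods need $\Omega(L_{\max}\Delta/(\alpha\varepsilon))$ rounds. Their method NEOLITHIC attains this up to logarithmic factors under an extra heterogeneity assumption (see also He et al., 2023). Each of these nonconvex upper bounds is linear in a local smoothness parameter.

### 1.2 Assumptions

We work in the setting of Richtárik et al. (2024).

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, with $L>0$.

**Assumption 2.** Each $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$.

**Assumption 3.** $f^*:=\inf f$ is finite, and $f(x^0)-f^*\le\Delta$, with $\Delta>0$.

Put $L_{\rm AM}:=\frac1n\sum_iL_i$. Since $f$ is $L_{\rm AM}$-smooth, we take $L\le L_{\rm AM}$. For EF21, we use Assumption 2 only through a constant $\bar L>0$ with

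$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|\le\bar L\|x-y\|\qquad\forall x,y.\tag{4}$$

The constant $L_+$ is defined in the same way, with a root mean square on the left. Thus $\bar L=\min\{L_{\rm AM},L_+\}$ is always valid.

For the lower bounds, call $L_1,\dots,L_n$ *balanced* if $\max_iL_i\le\frac23\sum_jL_j$. This excludes little. The least Lipschitz constants satisfy $L_i\le nL+\sum_{j\ne i}L_j$, so they are balanced whenever $L_{\rm AM}\ge3L$.

### 1.3 Summary of contributions

With $g_i^0=\nabla f_i(x^0)$, bound (3) gives $\mathcal O((L+L_{\rm AM}\xi)\Delta/\varepsilon)$ rounds. We improve this to

$$\mathcal O\left(\frac{L\Delta}{\varepsilon}\left(1+\frac{\ln\big(1+\min\{L_{\rm AM}/L,\ n\}\big)}{\lambda}\right)\right)\tag{5}$$

rounds in expectation. There are four results.

1. For constant stepsizes, the term $L_{\rm AM}\xi$ cannot be improved as a function of the $L_i$ (Theorem 1).
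2. EF21 with a periodic stepsize attains the first branch of the minimum in (5). The theorem contains (3) as a special case (Theorem 2).
3. This branch is optimal among span methods, for every $\alpha$ and all balanced constants (Theorem 3).
4. A method outside that class attains the second branch without Assumption 2 (Theorem 4).

The appendices contain all proofs, as well as linear rates under the Polyak–Łojasiewicz condition.

## 2 From the Mean to Its Logarithm in Four Steps

### 2.1 Step 1: Why a constant stepsize is not enough

**Example 1.** Let $a_1,\dots,a_n$ be orthonormal and $f_i(x)=\frac12\langle a_i,x\rangle^2$. Then $L=1/n$, $L_+=1/\sqrt n$ and $L_{\rm AM}=1$. For $\alpha\le\frac12$, bound (3) is of order $\Delta/(\alpha\varepsilon)$, and the $L_+$ bound is smaller by a factor $\sqrt n$. Bound (5) is smaller by a factor of order $n/\log n$.

One might hope to obtain (5) by a better analysis alone. The first theorem rules this out.

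**Theorem 1 (Limits of constant stepsizes).** *Let $L_1,\dots,L_n$ be balanced, $L_{\rm AM}\ge6L$ and $0<\varepsilon<L\Delta/10$. For every $\gamma>0$ there are a one-dimensional problem satisfying Assumptions 1–3 and deterministic compressors in $\mathbb C(\alpha)$ such that EF21, with $\gamma_t\equiv\gamma$ and $g_i^0=\nabla f_i(x^0)$, has*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2>\varepsilon\qquad\text{for all }\ 1\le T\le\frac{L_{\rm AM}\,\xi\,\Delta}{24\,\varepsilon}.$$

### 2.2 Step 2: Letting the model rest

Dividing the stepsize by $R$ costs a factor $R$ in rounds and reduces the tracking error by about the same factor. Moving the model once every $R$ rounds has the same cost, but the error decays exponentially while the model rests.

**Theorem 2 (Theory for EF21 with periodic stepsizes).** *Let Assumptions 1 and 3 and inequality (4) hold, and let $\mathcal C_i^t\in\mathbb C(\alpha)$. Fix an integer $R\ge1$ and put $q:=\rho^R$. Run Algorithm 1 with $\gamma_t=\gamma$ when $R$ divides $t$ and $\gamma_t=0$ otherwise, where*

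$$0<\gamma\le\Big(L+\bar L\frac{q}{1-q}\Big)^{-1}.$$

*Let $H_0:=\frac1n\sum_i\|g_i^0-\nabla f_i(x^0)\|$, and draw $\hat x$ uniformly from $x^0,x^R,\dots,x^{(N-1)R}$. Then*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\gamma N}+\frac{H_0^2}{(1-q)N}.\tag{6}$$

*In particular, $R=\lceil\frac2\lambda\ln(1+\bar L/L)\rceil$ permits $\gamma=\frac1{2L}$. If also $H_0=0$, accuracy $\varepsilon$ is reached within*

$$\Big\lceil\frac{4L\Delta}{\varepsilon}\Big\rceil\cdot\Big\lceil\frac2\lambda\ln\Big(1+\frac{\bar L}{L}\Big)\Big\rceil\quad\text{rounds}.\tag{7}$$

Cauchy–Schwarz gives $H_0^2\le G^0$, so the case $R=1$ implies (3). Even this case can be much stronger. If $f_1$ in Example 1 is multiplied by $\sqrt n$, then $L_{\rm AM}\ge1$ and $L_+=1$, while (4) holds with $\bar L=\sqrt{2/n}$.

Repeated compression of a residual is the communication routine of Huang et al. (2022). The $L_{\rm AM}$ version of (7) can also be derived by inserting their routine into (3), although we have not seen this stated. Unsquared tracking errors were used for normalized EF21 by Khirirat et al. (2024).

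### 2.3 Step 3: The logarithm is necessary

Could momentum, local training or another feedback rule remove the logarithm? The following class allows all of these. We normalize $x^0=0$.

**Definition 2 (Span methods).** The server starts with the subspace $S^0=\operatorname{span}\{\nabla f_i(0):i\in[n]\}$. In round $t$, client $i$ picks any vector $z_i^t$ in the smallest subspace that contains $S^t$ and is mapped into itself by $\nabla f_i$. Then

$$S^{t+1}=S^t+\operatorname{span}\{\mathcal C_i^t(z_i^t):i\in[n]\}.$$

The output after $T$ rounds is any point of $S^T$. All choices may be adaptive and random.

The definition grants an uncompressed first message, free broadcasts and unlimited local gradient evaluations. It covers classical error feedback, NEOLITHIC, and EF21 with any stepsizes, weights or momentum.

**Theorem 3 (Lower bound for span methods).** *There is an absolute constant $c>0$ with the following property. Let $L_1,\dots,L_n$ be balanced, $0<L\le L_{\rm AM}$, $\alpha\in(0,1)$ and $0<\varepsilon\le cL\Delta$. There are a dimension $d$, a problem satisfying Assumptions 1–3, and deterministic time-independent compressors in $\mathbb C(\alpha)$ such that the output of every span method satisfies $\|\nabla f(\hat x)\|^2>\varepsilon$ whenever*

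$$T<c\,\frac{L\Delta}{\varepsilon}\Big(1+\frac{\ln(1+L_{\rm AM}/L)}{\lambda}\Big).\tag{8}$$

Together, (7) and (8) determine the worst-case round complexity of span methods up to an absolute constant.

In the construction, progress requires a point near a unit vector $u$. One group of clients sees only $u+w$, and the other sees only $u-w$, where $\|w\|$ can be of order $L_{\rm AM}/L$. The vector $w$ cancels in $f$, but the compressors transmit it piece by piece before revealing $u$. We chain about $L\Delta/\varepsilon$ such tasks.

The chaining follows Carmon et al. (2020), and the use of two groups of clients follows Arjevani and Shamir (2015). A similar logarithm occurs in strongly convex decentralized optimization (Ye et al., 2023), where it is also necessary (Kovalev et al., 2026; Yarmoshik and Klimenko, 2026). Those lower bounds use the diameter of large expander graphs. Theorem 3 holds already for two clients.

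### 2.4 Step 4: Removing the local constants

The server needs only the sum of the gradients, and Assumption 1 places that sum in a small known ball. It is therefore enough to know the sum modulo a sufficiently coarse lattice. Each client can reduce its gradient modulo that lattice before compressing it.

This principle goes back to Körner and Marton (1979) and, for lattices, to Krithivasan and Pradhan (2009). Modular quantization has been used in learning by Bonawitz et al. (2019), Lu and De Sa (2020) and Davies et al. (2021). Here we combine it with arbitrary contractive compressors and a radius that adapts to the trajectory.

Fix a lattice $\Lambda\subset\mathbb R^d$ with minimum distance at least $1$ and covering radius at most $\nu$. Write $y\bmod\Lambda$ for $y$ minus a nearest lattice point. In every dimension one can take $\nu=3/2$ (Lemma 4).

> **Algorithm 2 (EF-Mod).** Input: $x^0$, $g^0$, and $\eta_0>0$ with $\eta_0\ge\|g^0-\nabla f(x^0)\|$. For $k=0,\dots,N-1$:
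> 1. The server broadcasts $x^{k+1}=x^k-\frac1{2L}g^k$ and $r_k=\eta_k+L\|x^{k+1}-x^k\|$. Let $\Lambda_k=4nr_k\Lambda$.
> 2. Client $i$ sets $z_i=\nabla f_i(x^{k+1})\bmod\Lambda_k$ and $h_i=0$.
> 3. Repeat the following round until $\|z_i-h_i\|\le r_k/2$ for all $i$. Each client sends $\mathcal C_i^t(z_i-h_i)$, and both sides add it to $h_i$. One extra bit reports whether the client's test now holds.
> 4. The server sets $g^{k+1}=g^k+\frac1n\big[(\sum_ih_i-ng^k)\bmod\Lambda_k\big]$ and $\eta_{k+1}=r_k/2$.

**Theorem 4 (Theory for EF-Mod).** *Let Assumptions 1 and 3 hold, and let $\mathcal C_i^t\in\mathbb C(\alpha)$. Then, almost surely,*

$$\frac1N\sum_{k=0}^{N-1}\|\nabla f(x^k)\|^2\le\frac{4L\Delta+2\eta_0^2}{N}.$$

*Each iteration uses at most $1+(1+\ln(64\nu^2n^3))/\lambda$ rounds in expectation. In particular, with $\nu=3/2$, $g^0=0$ and $\eta_0=\sqrt{2L\Delta}$, a uniformly random iterate has accuracy $\varepsilon$ after an expected number of rounds at most*

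$$\Big\lceil\frac{8L\Delta}{\varepsilon}\Big\rceil\Big(1+\frac{6+3\ln n}{\lambda}\Big).\tag{9}$$

Choosing the better of (7) and (9) gives (5).

## 3 Scope of the Results

The results concern the worst case over $\mathbb C(\alpha)$, with exact gradients and uncompressed broadcasts. Particular compressors can do better. For example, Top$K$ sends a vector exactly in $\lceil d/K\rceil$ rounds, and Gao et al. (2025) point out that repeated compression can cost more than sending the full vector. We do not claim to use fewer bits than uncompressed gradient descent.

Nearest-point computations in the lattice of Lemma 4 need not be efficient. The choice $\Lambda=\mathbb Z^d$ requires only coordinatewise rounding and adds $\ln d$ to the numerator $6+3\ln n$ in (9). We prove no lower bound outside the span class.

## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
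- D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- K. Bonawitz, F. Salehi, J. Konečný, B. McMahan, M. Gruteser. Federated learning with autotuned communication-efficient secure aggregation. Asilomar, 2019.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
- Y. Gao, A. Rodomanov, J. Rack, S. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.
- Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
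- S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, P. Richtárik. Error feedback under $(L_0,L_1)$-smoothness: normalization and momentum. arXiv:2410.16871, 2024.
- J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory 25, 1979.
- D. Kovalev, A. Kupavskii, A. Rogozin, D. Yarmoshik. On the complexity of decentralized optimization via global function parameters. Uspekhi Mat. Nauk 81(3), 2026.
- D. Krithivasan, S. Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. IEEE Trans. Inf. Theory 55, 2009.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
- Y. Lu, C. De Sa. Moniqua: modulo quantized communication in decentralized SGD. ICML, 2020.
- P. Richtárik, E. Gasanov, K. Burlachenko. Error feedback reloaded: from quadratic to arithmetic mean of smoothness constants. arXiv:2402.10774, 2024.
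- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: a new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203, 2021.
- C. A. Rogers. A note on coverings and packings. J. London Math. Soc. 25, 1950.
- R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.
- D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
- H. Ye, L. Luo, Z. Zhou, T. Zhang. Multi-consensus decentralized accelerated gradient descent. JMLR 24, 2023.

## A Basic Results and Lemmas

### A.1 Descent with a tracked error

**Lemma 1 (Li et al., 2021).** *If $f$ is $L$-smooth, $\gamma>0$ and $x^+=x-\gamma g$, then*

$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\frac{1-\gamma L}{2\gamma}\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2.$$

The next lemma is an abstract form of the usual Lyapunov argument for EF21.

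**Lemma 2.** *Let Assumptions 1 and 3 hold. Let $(y^k,v^k,H_k)$ be adapted to a filtration $(\mathcal F_k)$, with $y^0=x^0$, $H_0$ deterministic and $y^{k+1}=y^k-\gamma v^k$. Put $\delta_k=\|y^{k+1}-y^k\|$. Suppose that for some $q\in(0,1)$ and $M>0$,*

$$\|v^k-\nabla f(y^k)\|\le H_k,\qquad \mathbb E[H_{k+1}^2\mid\mathcal F_k]\le q^2(H_k+M\delta_k)^2.$$

*Let $B:=qM/(1-q)$.*

*(i) If $0<\gamma\le1/(L+B)$, then*
$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(y^k)\|^2\le\frac{2\Delta}{\gamma N}+\frac{H_0^2}{(1-q)N}.$$

*(ii) Suppose $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere, $B\le L$, $q\le\frac12$ and $\gamma=\frac1{2L}$. Then $\Psi_k:=f(y^k)-f^*+\frac{\gamma}{1-q}H_k^2$ satisfies $\mathbb E\Psi_k\le\max\{1-\frac\mu{2L},\frac34\}^k\Psi_0$.*

*Proof.* We have $q(H_k+M\delta_k)=qH_k+(1-q)B\delta_k$. Convexity of the square gives

$$\mathbb E[H_{k+1}^2\mid\mathcal F_k]\le qH_k^2+(1-q)B^2\delta_k^2.\tag{10}$$

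(i) Let $\Phi_k=f(y^k)-f^*+\frac{\gamma}{2(1-q)}H_k^2$. By Lemma 1 and (10),

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k-\frac\gamma2\|\nabla f(y^k)\|^2-\frac{1-\gamma L-\gamma^2B^2}{2\gamma}\delta_k^2.$$

Since $\gamma B\le1$, we have $\gamma L+\gamma^2B^2\le\gamma(L+B)\le1$. Drop the last term, take expectations, sum over $k<N$ and use $\Phi_N\ge0$.

(ii) The same two inequalities give

$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le(1-\gamma\mu)(f(y^k)-f^*)+\frac{1+q}2\cdot\frac{\gamma H_k^2}{1-q}-\frac{1-\gamma L-2\gamma^2B^2}{2\gamma}\delta_k^2.$$

Here $\gamma L+2\gamma^2B^2\le1$ and $\frac{1+q}2\le\frac34$, and the claim follows by induction. ∎

### A.2 Splitting the clients

**Lemma 3.** *If $L_1,\dots,L_n$ are balanced, there is a partition $[n]=A_+\cup A_-$ whose weights $W_\pm:=\sum_{i\in A_\pm}L_i$ satisfy $W_+\ge nL_{\rm AM}/2$ and $W_-\ge nL_{\rm AM}/3$.*

*Proof.* If one client carries at least a third of the total weight, take it alone. Otherwise add clients one at a time until their weight first reaches a third. In both cases the chosen set carries between one and two thirds of the total. Let $A_+$ be the heavier of this set and its complement. ∎

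### A.3 A lattice with small covering radius

**Lemma 4 (Rogers, 1950).** *Every $\mathbb R^d$ contains a lattice with minimum distance at least $1$ and covering radius at most $3/2$.*

*Proof.* Start from $\Lambda=\mathbb Z^d$. Suppose $\Lambda$ has minimum distance at least $1$ and covering radius $\nu>3/2$. Take $y$ at distance $\nu$ from $\Lambda$, and take $p\in\frac13\Lambda$ within $\nu/3$ of $y$. Then $\operatorname{dist}(p,\Lambda)\ge2\nu/3>1$.

Hence $\Lambda\cup(\Lambda+p)\cup(\Lambda-p)$ is a lattice with minimum distance at least $1$ and one third of the covolume. The covolume of such a lattice is at least the volume of a ball of radius $\frac12$, so the process stops. ∎

## B Proof of Theorem 1 (Limits of Constant Stepsizes)

In the first two cases we use identity compressors and $f_i=(L_i/L_{\rm AM})f$. Assumption 2 then holds, and EF21 is gradient descent.

**Case 1: $\gamma<3/(L_{\rm AM}\xi)$.** Let $f(x)=Lx^2/2$ for $|x|\le2\sqrt\varepsilon/L$, and $f(x)=2\sqrt\varepsilon|x|-2\varepsilon/L$ otherwise. Choose $x^0>0$ with $f(x^0)=\Delta$. The affine piece extends down to the value $2\varepsilon/L<\Delta/2$, and each step within it lowers $f$ by $4\gamma\varepsilon$. Hence $f'(x^t)^2=4\varepsilon$ for all $t\le\Delta/(8\gamma\varepsilon)$. This covers the claimed range of $T$.

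**Case 2: $\gamma\ge2/L$.** Let $f(x)=Lx^2/2$ and $f(x^0)=\Delta$. Then $|x^t|\ge|x^0|$, so $f'(x^t)^2\ge2L\Delta>\varepsilon$ for all $t$.

**Case 3: $3/(L_{\rm AM}\xi)\le\gamma<2/L$.** Put $b=1/(\gamma\xi)\le L_{\rm AM}/3$ and $a=L+b\le L_{\rm AM}/2$. With the partition of Lemma 3, define

$$f_i(x)=\frac{naL_i}{2W_+}x^2\quad(i\in A_+),\qquad f_i(x)=-\frac{nbL_i}{2W_-}x^2\quad(i\in A_-).$$

Each $f_i$ is $L_i$-smooth, and $f(x)=Lx^2/2$. Choose $x^0$ with $f(x^0)=\Delta$. Clients in $A_+$ use $\mathcal C(z)=(1-\rho)z$, and clients in $A_-$ use the identity.

Let $e^t=g^t-Lx^t$ and $s^t=x^{t+1}-x^t=-\gamma(Lx^t+e^t)$. The EF21 update gives $e^{t+1}=\rho(e^t-as^t)$. Eliminating $e^t$ and $e^{t+1}$ yields

$$s^{t+1}=\rho(1+\gamma b)s^t-(1-\rho)\gamma Lx^{t+1}.$$

Since $\rho(1+\gamma b)=\rho(1+1/\xi)=1$, this reads

$$x^{t+2}=\big(2-(1-\rho)\gamma L\big)x^{t+1}-x^t.$$

The coefficient lies in $(0,2)$, so it equals $2\cos\varphi$ for some $\varphi\in(0,\pi/2)$. Thus $x^t=A\cos(t\varphi+\varphi_0)$ for some $A$ and $\varphi_0$. It follows that $x^0=2\cos(t\varphi)x^t-x^{2t}$, and Cauchy–Schwarz gives $|x^0|^2\le5(|x^t|^2+|x^{2t}|^2)$.

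Summing over $0\le t<\lceil T/2\rceil$ gives $\frac T2|x^0|^2\le10\sum_{t<T}|x^t|^2$. Therefore, for every $T\ge1$,

$$\frac1T\sum_{t<T}f'(x^t)^2\ge\frac{L^2|x^0|^2}{20}=\frac{L\Delta}{10}>\varepsilon.\qquad∎$$

## C Proof of Theorem 2 (Theory for EF21 with Periodic Stepsizes)

Let $y^k=x^{kR}$, $e_i^k=g_i^{kR}-\nabla f_i(y^k)$ and $H_k=\frac1n\sum_i\|e_i^k\|$. Let $\mathcal F_k$ be the history before round $kR$. The point $y^{k+1}=y^k-\gamma g^{kR}$ is $\mathcal F_k$-measurable.

### C.1 A lemma

**Lemma 5.** $\mathbb E[H_{k+1}^2\mid\mathcal F_k]\le q^2\big(H_k+\bar L\|y^{k+1}-y^k\|\big)^2$.

*Proof.* In each of the rounds $t=kR,\dots,kR+R-1$ we have $x^{t+1}=y^{k+1}$. Applying (2) $R$ times with the tower property gives

$$\mathbb E[\|e_i^{k+1}\|^2\mid\mathcal F_k]\le q^2\|g_i^{kR}-\nabla f_i(y^{k+1})\|^2.$$

By the conditional Minkowski inequality and the triangle inequality,

$$\mathbb E[H_{k+1}^2\mid\mathcal F_k]^{1/2}\le\frac1n\sum_iq\Big(\|e_i^k\|+\|\nabla f_i(y^{k+1})-\nabla f_i(y^k)\|\Big).$$

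Now apply (4). ∎

### C.2 Main result

The triangle inequality gives $\|g^{kR}-\nabla f(y^k)\|\le H_k$. Lemma 2(i), with $v^k=g^{kR}$ and $M=\bar L$, proves (6).

For the stated period, $q=e^{-\lambda R/2}\le L/(L+\bar L)$. Hence $\bar Lq/(1-q)\le L$, and $\gamma=\frac1{2L}$ is allowed. Taking $N=\lceil4L\Delta/\varepsilon\rceil$ gives (7). ∎

### C.3 Main result for Polyak–Łojasiewicz functions

Suppose also that $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $0<\mu\le L$. Enlarge $\bar L$ to $L$ if necessary, and use the period and stepsize of (7). Then $q\le\frac12$, so Lemma 2(ii) applies. For $\varepsilon\le\Psi_0/2$, we obtain $\mathbb Ef(y^k)-f^*\le\varepsilon$ within

$$\mathcal O\Big(\frac L\mu\Big(1+\frac{\ln(1+\bar L/L)}\lambda\Big)\ln\frac{\Psi_0}\varepsilon\Big)\quad\text{rounds}.$$

## D Proof of Theorem 3 (Lower Bound for Span Methods)

### D.1 The hard function

Fix a nonincreasing $C^\infty$ function $\psi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and satisfies $|\psi'|\le2$. Let $E$ be a Euclidean space with a unit vector $u$. For $y,v\in E$, define

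$$\chi(r)=\psi\Big(\frac{r-2}4\Big),\qquad p_v(y)=\chi(\|y\|)\langle v,y\rangle,\qquad\Gamma(y)=\psi(4\|y-u\|-1).$$

The gate $\Gamma$ equals $1$ when $\|y-u\|\le\frac14$ and vanishes when $\|y-u\|\ge\frac12$. For $x=(x_1,\dots,x_J)\in E^J$, with the convention $x_0:=u$, let

$$F_v(x)=\sum_{k=1}^J\Big[\frac12\|x_k\|^2-\Gamma(x_{k-1})\big(6+p_v(x_k)\big)\Big].$$

This function is affine in $v$. Its gradient in block $k$ is

$$\nabla_kF_v(x)=x_k-\Gamma(x_{k-1})\nabla p_v(x_k)-\big(6+p_v(x_{k+1})\big)\nabla\Gamma(x_k),\tag{11}$$

where the last term is absent for $k=J$. Note that $\nabla p_v(y)\in\operatorname{span}\{v,y\}$.

**Lemma 6.** *There is an absolute constant $\ell$, independent of $E$ and $J$, such that:*

1. *$F_v$ is $\ell\|v\|$-smooth whenever $\|v\|\ge1$;*
2. *$F_u(0)-\inf F_u\le12J$;*
3. *if $\|x_J-u\|>\frac14$, then $\|\nabla F_u(x)\|>\frac14$.*

*Proof.* (1) The Hessian of a radial function $\phi(\|y-y_0\|)$ has eigenvalues $\phi''(r)$ and $\phi'(r)/r$, where $r=\|y-y_0\|$. The profiles of $\Gamma$ and $\chi(\|\cdot\|)$ are constant for $r\le\frac14$ and for $r\ge6$. So these two functions, their gradients and their Hessians are bounded by absolute constants.

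Since $p_v$ vanishes for $\|y\|\ge6$, the product rule bounds $p_v$, $\nabla p_v$ and $\nabla^2p_v$ by an absolute constant times $\|v\|$. By (11), $\nabla^2F_v$ is block tridiagonal, with blocks of operator norm at most $C\|v\|$ for an absolute constant $C$. Take $\ell=3C$.

(2) We have $|p_u|\le6$, so $F_u\ge-12J$. Also $F_u(0)\le0$.

(3) Let $k\ge1$ be the first index with $\|x_k-u\|>\frac14$. Then $\Gamma(x_{k-1})=1$. Put $y=x_k$ and $r=\|y\|$.

If $r\le2$, then $\nabla p_u(y)=u$. Moreover, $6+p_u\ge0$, and $-\nabla\Gamma(y)$ is a nonnegative multiple of $y-u$. By (11), $\nabla_kF_u(x)=(1+\zeta)(y-u)$ with $\zeta\ge0$. Its norm exceeds $\frac14$.

If $r>2$, then $\nabla\Gamma(y)=0$. Since $-r/2\le\chi(r)+r\chi'(r)\le1$,

$$\langle\nabla_kF_u(x),y/r\rangle=r-\langle u,y/r\rangle\big(\chi(r)+r\chi'(r)\big)\ge r/2>1.\qquad∎$$

### D.2 The compressors

Let $\kappa=L_{\rm AM}/L\ge1$ and $m=1+\lfloor\ln(2\kappa^2)/\lambda\rfloor$. Take $E=\mathbb R^{m+1}$ with orthonormal basis $u,e_1,\dots,e_m$. Define

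$$b_s=2(1-\alpha)^{s+1-m}-1\quad(0\le s<m),\qquad b_m=0.$$

Then $b_0>\dots>b_{m-1}=1$. Put

$$w_s=\sum_{j=s+1}^m\sqrt{b_{j-1}-b_j}\;e_j,\qquad v_\pm=u\pm w_0,\qquad Q_s=\operatorname{span}\{e_1,\dots,e_s\},$$

with $Q_0=\{0\}$. We have $\|w_s\|^2=b_s$ and

$$1\le\|v_\pm\|^2=2e^{\lambda(m-1)}\le4\kappa^2.\tag{12}$$

Let $J\ge2$ and $T_0=(J-1)m$. Write each $0\le t<T_0$ as $t=(k-2)m+s$, with $2\le k\le J$ and $0\le s<m$. Define

$$P^t=\{x\in E^J:\ x_k\in Q_s,\ \ x_j=0\text{ for }j>k\},$$

$$V_\pm^t=\{x\in E^J:\ x_k\in Q_s+\operatorname{span}\{v_\pm\},\ \ x_j=0\text{ for }j>k\}.$$

Also set $P^{T_0}=E^J$. The subspaces $P^t$ increase with $t$, and $P^t\subset V_\pm^t$.

**Lemma 7.** *For each sign and each $t<T_0$, the map $\nabla F_{v_\pm}$ sends $V_\pm^t$ into itself. Moreover, there are deterministic $\mathcal C_\pm\in\mathbb C(\alpha)$, independent of $t$, with $\mathcal C_\pm(V_\pm^t)\subset P^{t+1}$ for all $t<T_0$.*

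*Proof.* Let $x\in V_\pm^t$. Its $k$th block has an orthogonal decomposition

$$x_k=y+a(u\pm w_s),\qquad y\in Q_s,\quad a\in\mathbb R.$$

Since $b_s\ge1$,

$$\|x_k-u\|^2\ge(1-a)^2+a^2b_s\ge\tfrac12.$$

So $\Gamma$ and $\nabla\Gamma$ vanish at $x_k$. They also vanish at $0$. By (11), the gradient is zero in all blocks after $k$, and its $k$th block lies in $\operatorname{span}\{x_k,v_\pm\}$. This proves the first claim.

If $s=m-1$, then $x\in P^{t+1}$. If $s\le m-2$, then

$$\operatorname{dist}(x,P^{t+1})^2=a^2(1+b_{s+1})=(1-\alpha)a^2(1+b_s)\le(1-\alpha)\|x\|^2.$$

For $z\in E^J$, let $t(z)$ be the least $t<T_0$ with $z\in V_\pm^t$. Define $\mathcal C_\pm(z)$ as the orthogonal projection of $z$ onto $P^{t(z)+1}$. If no such $t$ exists, put $\mathcal C_\pm(z)=z$. The distance bound gives (2). Finally, $z\in V_\pm^t$ implies $t(z)\le t$, so $\mathcal C_\pm(z)\in P^{t+1}$. ∎

### D.3 Main result

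Set

$$c=\frac1{2304\,\ell},\qquad\beta=\frac L{3\ell},\qquad\sigma=\frac{4\sqrt\varepsilon}\beta,\qquad J=\Big\lfloor\frac{L\Delta}{576\,\ell\,\varepsilon}\Big\rfloor .$$

The condition $\varepsilon\le cL\Delta$ gives $J\ge4$ and $J-1\ge2cL\Delta/\varepsilon$. With the partition of Lemma 3, give each client $i\in A_\pm$ the compressor $\mathcal C_\pm$ and the function

$$f_i(x)=\frac{nL_i}{2W_\pm}\,\beta\sigma^2F_{v_\pm}(x/\sigma).$$

Since $F_v$ is affine in $v$ and $v_++v_-=2u$, the average is $f(x)=\beta\sigma^2F_u(x/\sigma)$.

**The assumptions hold.** By Lemma 6, $f$ is $\frac L3$-smooth, and

$$f(0)-f^*\le12J\beta\sigma^2=\frac{576\,\ell J\varepsilon}L\le\Delta.$$

By Lemma 3, Lemma 6 and (12), the smoothness constant of $f_i$ is at most

$$\frac{3L_i}{2L_{\rm AM}}\cdot\beta\ell\cdot2\kappa=L_i.$$

**The server's subspace grows slowly.** We show that $S^t\subset P^t$ for $t\le T_0$. By (11), each $\nabla f_i(0)$ is supported on the first block, so $S^0\subset P^0$.

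Suppose $S^t\subset P^t$ with $t<T_0$, and let $i\in A_\pm$. The subspace $V_\pm^t$ contains $S^t$, and $\nabla f_i$ maps it into itself by Lemma 7. Therefore $z_i^t\in V_\pm^t$, and the message $\mathcal C_\pm(z_i^t)$ lies in $P^{t+1}$. Hence $S^{t+1}\subset P^{t+1}$.

**The gradient stays large.** If $T<T_0$, the output $\hat x$ lies in $P^T$. The last block of $\hat x/\sigma$ is then orthogonal to $u$, so Lemma 6(3) gives $\|\nabla f(\hat x)\|>\beta\sigma/4=\sqrt\varepsilon$. Finally,

$$m\ge\max\Big\{1,\frac{\ln(2\kappa^2)}\lambda\Big\}\ge\frac12\Big(1+\frac{\ln(1+\kappa)}\lambda\Big).$$

Thus $T_0=(J-1)m$ is at least the right-hand side of (8). ∎

## E Proof of Theorem 4 (Theory for EF-Mod)

Since $\eta_0>0$, every radius $r_k$ is positive.

### E.1 Two lemmas

**Lemma 8.** *Let $\tau$ be the number of rounds in iteration $k$, and let $A=64\nu^2n^3$. Conditionally on the earlier iterations, $\mathbb E\tau\le1+(1+\ln A)/\lambda$.*

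*Proof.* Let $d_i^j$ be the value of $z_i-h_i$ after $j$ rounds. The covering radius gives $\|d_i^0\|\le4n\nu r_k$. The event $\{\tau\ge j\}$ is determined before round $j$. So (2) and induction give

$$\mathbb E\big[\|d_i^j\|^2\mathbf 1_{\tau\ge j}\big]\le e^{-\lambda j}(4n\nu r_k)^2.$$

If $\tau>j\ge1$, some client has $\|d_i^j\|>r_k/2$. Markov's inequality and a union bound give $\mathbb P(\tau>j)\le Ae^{-\lambda j}$. Since $\nu\ge\frac12$, we have $A>1$, and

$$\mathbb E\tau=\sum_{j\ge0}\mathbb P(\tau>j)\le1+\int_0^\infty\min\{1,Ae^{-\lambda s}\}\,ds=1+\frac{1+\ln A}\lambda.\qquad∎$$

**Lemma 9.** *Almost surely, $\|g^k-\nabla f(x^k)\|\le\eta_k$ for all $k$.*

*Proof.* The claim holds for $k=0$. Assume it for $k$. Assumption 1 gives $\|\nabla f(x^{k+1})-g^k\|\le r_k$. By Lemma 8, the inner loop ends almost surely. At that moment, put

$$y=n\big(\nabla f(x^{k+1})-g^k\big)+\sum_i(h_i-z_i).$$

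The vector $\sum_ih_i-ng^k$ differs from $y$ by $\sum_i(z_i-\nabla f_i(x^{k+1}))$, which lies in $\Lambda_k$. Also $\|y\|\le\frac32nr_k$, which is less than half the minimum distance of $\Lambda_k$. Therefore $(\sum_ih_i-ng^k)\bmod\Lambda_k=y$, and

$$\|g^{k+1}-\nabla f(x^{k+1})\|=\Big\|\frac1n\sum_i(h_i-z_i)\Big\|\le\frac{r_k}2=\eta_{k+1}.\qquad∎$$

### E.2 Main result

By construction, $\eta_{k+1}=\frac12(\eta_k+L\|x^{k+1}-x^k\|)$. By Lemma 9, we may apply Lemma 2(i) to almost every trajectory, viewed as a deterministic sequence, with $H_k=\eta_k$, $q=\frac12$ and $M=B=L$. This gives

$$\frac1N\sum_{k<N}\|\nabla f(x^k)\|^2\le\frac{4L\Delta+2\eta_0^2}N.$$

Lemma 8 bounds the expected number of rounds per iteration.

Assumptions 1 and 3 imply $\|\nabla f(x^0)\|^2\le2L\Delta$, so $g^0=0$ and $\eta_0=\sqrt{2L\Delta}$ are valid inputs. Then $N=\lceil8L\Delta/\varepsilon\rceil$ iterations suffice. For $\nu=\frac32$, we have $1+\ln A=1+\ln(144n^3)\le6+3\ln n$, which proves (9). ∎

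### E.3 Main result for Polyak–Łojasiewicz functions

Under the Polyak–Łojasiewicz condition of Appendix C.3, Lemma 2(ii) applies with $H_k=\eta_k$, $q=\frac12$ and $B=L$. For $\nu=\frac32$ and $\varepsilon\le\Psi_0/2$, EF-Mod therefore reaches $f(x^k)-f^*\le\varepsilon$ after

$$\mathcal O\Big(\frac L\mu\Big(1+\frac{\ln(1+n)}\lambda\Big)\ln\frac{\Psi_0}\varepsilon\Big)$$

rounds in expectation, again without Assumption 2.
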